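\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Derivative-Free Proof of Efficient Nash Equilibrium\\
under the Lin--Wang--You Mechanism with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lin, Wang and You on firms that
bid linear supply functions against an inelastic demand. Suppose that production
costs are convex and strictly increasing, and that some least-cost dispatch uses
at least two firms. Then, under their subsidy and tax mechanism, a pure Nash
equilibrium exists and every such equilibrium minimizes the social cost. We read
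both claims off one identity for the gain from a unilateral deviation. The proof
takes no derivative, solves no best response problem, and does not use the KKT
conditions. It also removes the original hypothesis that costs are continuously
differentiable.
\end{abstract}

\section{Introduction}

When a market has few suppliers, each of them can raise the clearing price by
offering less. Production then shifts from cheap firms to expensive ones, and
demand is met at a higher cost than necessary. For linear supply function bids
and inelastic demand, \cite{LCD} describes the resulting Nash equilibrium and
bounds this loss.

A classical remedy is to change what participants are paid.
\cite{LM} induces a monopolist to produce efficiently by awarding it the consumer
surplus, and \cite{VHDBR} develops a related scheme for electricity markets.
\cite{YH} and \cite{JT} adapt the Vickrey--Clarke--Groves (VCG) mechanism to
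buyers who submit one number each, and obtain efficient Nash equilibria.
For the market of \cite{LCD}, Lin, Wang and You \cite{LWY} propose an explicit
subsidy or tax. They prove that it yields an efficient Nash equilibrium when
costs are continuously differentiable, convex and strictly increasing, and at
least two firms produce at the social optimum. Their proof differentiates each
profit with respect to the bid, determines the best response by cases, and
converts the outcome into the Karush--Kuhn--Tucker (KKT) conditions of the social
problem. We know of no other proof of their theorem; the closest arguments are
those of \cite{YH,JT}.

We replace that analysis by completing a square. The contributions are two-fold:

\noindent
\emph{1}. We derive the theorem of \cite{LWY} from a single identity: as long as
some rival bids positively, a deviating firm gains what a price taker would gain,
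minus a square. Dropping the square at a suitable price gives existence, and
summing over the firms gives efficiency.

\noindent
\emph{2}. The same proof shows that differentiability can be deleted from the
hypotheses above. Convex, strictly increasing, piecewise linear costs are
therefore covered.

The individual devices are known. Letting a firm choose a point on its residual
demand curve is standard in supply function analysis \cite{KM}. So is obtaining a
price as a slope of the optimal value of a convex program \cite{Roc}. Summing
small unilateral moves toward an optimum is the idea of local smoothness
\cite{RS}. What we add is their combination through the identity.

Section~2 sets up the market. Section~3 states the mechanism and proves the
theorem. Section~4 compares the proof with earlier ones, Section~5 works out an
example, and Section~6 concludes.

\section{Preliminaries}

\subsection{System Model}

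A finite set $\mathcal{N}$ of firms serves a fixed demand $d>0$. The cost
$C_i:[0,\infty)\to\mathbb{R}$ of firm $i$ is convex and strictly increasing, with
$C_i(0)=0$. Each firm submits a bid $b_i\ge0$. The profile
$B:=(b_i,i\in\mathcal{N})$ determines the price and the supplies by
\begin{equation}\label{eq:clearing}
  p=\frac{d}{\sum_j b_j}\ ,\qquad q_i=b_ip\ ,
\end{equation}
so that $\sum_i q_i=d$. We write $s_i:=\sum_{j\ne i}b_j$ for the total bid of the
rivals of firm $i$. As in \cite{LWY}, the one profile at which
\eqref{eq:clearing} is undefined is excluded.

\begin{assumption}
The profile $B=0$ is not admissible.
\end{assumption}

\subsection{Social Optimum}

A \emph{dispatch} is a vector $y\ge0$ with $\sum_i y_i=d$. It is \emph{efficient}
if it minimizes the social cost $C(y):=\sum_i C_i(y_i)$ among all dispatches. The
least cost of serving an arbitrary demand $z\ge0$ is
\[
  V(z):=\inf\Big\{C(y)\ :\ y\ge0,\ \sum_i y_i=z\Big\}\ .
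\]
This function is finite, since $0\le V(z)\le C_i(z)$. It is convex, since a
mixture of two supply vectors serves the mixed demand at no more than the mixed
cost. Hence it has a supporting line at $d$: for some $p^*\in\mathbb{R}$,
\begin{equation}\label{eq:support}
  V(z)-V(d)\ \ge\ p^*(z-d)\qquad\text{for all } z\ge0\ .
\end{equation}
Indeed, by convexity each slope $(V(z)-V(d))/(z-d)$ with $z<d$ is at most each
such slope with $z>d$, and any $p^*$ between the two families will do.

\section{Efficient Nash Equilibrium}

\subsection{Efficiency Recovery Mechanism}

The mechanism of \cite{LWY} fixes a constant $\phi\in\mathbb{R}$ and adds a
transfer $\Delta\pi_i$ to the market revenue of firm $i$. The net profit becomes
\begin{equation}\label{eq:profit}
  \pi_i^\dagger:=pq_i-C_i(q_i)+\Delta\pi_i\ ,\qquad
  \Delta\pi_i:=\frac{q_i^2-\phi d^2}{2s_i}\ .
\end{equation}
We keep their convention for a zero denominator; the size of the constant will
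not matter.

\begin{assumption}
If $s_i=0$, then $\Delta\pi_i$ equals a fixed constant $M$.
\end{assumption}

\begin{definition}
A Nash equilibrium under the mechanism is a pair $(B,p)$ satisfying
\eqref{eq:clearing} such that no firm $i$ can increase $\pi_i^\dagger$ by changing
$b_i$ alone, the price and supplies being recomputed by \eqref{eq:clearing}.
\end{definition}

The following is \cite[Theorem~3.2]{LWY}, without its differentiability
hypothesis.

\begin{theorem}\label{thm:main}
Let every $C_i$ be convex and strictly increasing with $C_i(0)=0$, and let
$\phi\in\mathbb{R}$. If an efficient dispatch $q^*$ has at least two positive
entries, then there is a Nash equilibrium under the mechanism with dispatch
$q^*$. Moreover, the dispatch of every Nash equilibrium under the mechanism is
efficient.
\end{theorem}

\begin{proof}
Consider a profile with price $p$ and dispatch $q$, and a firm $i$ with $s_i>0$.
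As its bid $b$ ranges over $[0,\infty)$, its supply $x=db/(b+s_i)$ ranges over all
of $[0,d)$. The rivals supply $d-x$, so the price is $(d-x)/s_i$ and the firm is
paid in total
\begin{equation}\label{eq:square}
  \frac{x(d-x)}{s_i}+\frac{x^2-\phi d^2}{2s_i}
  \ =\ \frac{(1-\phi)d^2-(d-x)^2}{2s_i}\ .
\end{equation}
Since $d-x=s_ip-(x-q_i)$, its gain in net profit from moving from $q_i$ to $x$ is
\begin{equation}\label{eq:gain}
  G_i(x)\ =\ p\,(x-q_i)-\big[C_i(x)-C_i(q_i)\big]-\frac{(x-q_i)^2}{2s_i}\ .
\end{equation}

\emph{Existence.} Replacing the entry $q_i^*$ of $q^*$ by any $x\ge0$ serves the
demand $d+x-q_i^*$. As $C(q^*)=V(d)$, \eqref{eq:support} gives
\begin{equation}\label{eq:price}
  C_i(x)-C_i(q_i^*)\ \ge\ V(d+x-q_i^*)-V(d)\ \ge\ p^*(x-q_i^*)\ .
\end{equation}
Taking $x=0$ for a firm with $q_i^*>0$ shows that $p^*\ge C_i(q_i^*)/q_i^*>0$.
The bids $b_i:=q_i^*/p^*$ thus clear at price $p^*$ with dispatch $q^*$. At least
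two of them are positive, so every $s_i>0$. By \eqref{eq:gain} and
\eqref{eq:price}, no deviation has a positive gain.

\emph{Efficiency.} Take any Nash equilibrium, with dispatch $q$. A firm with
$s_i=0$ would earn $d^2/b_i-C_i(d)+M$ and would gain by halving its bid. So
$s_i>0$ and $q_i<d$ for all $i$. Let $y$ be any dispatch and $0<t<1$. The dispatch
$x:=q+t(y-q)$ has all its entries in $[0,d)$, so $G_i(x_i)\le0$ for all $i$. When
we sum \eqref{eq:gain} over the firms, the price terms cancel, and convexity of
$C$ gives
\[
  0\ \ge\ \sum_i G_i(x_i)\ =\ C(q)-C(x)-t^2K\ \ge\ t\,\big[C(q)-C(y)\big]-t^2K\ ,
\]
where $K:=\sum_i (y_i-q_i)^2/(2s_i)$. Hence $C(q)\le C(y)+tK$ for every
$t\in(0,1)$, and therefore $C(q)\le C(y)$.
\end{proof}

As noted in \cite{LWY}, two producing firms are also necessary for existence: by
the second part of the proof, an equilibrium dispatch is efficient and has
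$q_i<d$ for all $i$.

\subsection{Which Price?}

The proof in \cite{LWY} shows in passing that the equilibrium price is the
marginal cost of each producing firm. This is not needed for
Theorem~\ref{thm:main}, but it too follows from \eqref{eq:gain}.

\begin{corollary}
Let the costs be as in Theorem~\ref{thm:main}. A pair $(B,p)$ satisfying
\eqref{eq:clearing} is a Nash equilibrium under the mechanism if and only if at
least two bids are positive and each $q_i$ maximizes $px-C_i(x)$ over $x\ge0$. In
particular, at such an equilibrium $p=C_i'(q_i)$ whenever $q_i>0$ and $C_i$ is
differentiable at $q_i$.
\end{corollary}

\begin{proof}
Sufficiency is immediate from \eqref{eq:gain}. Conversely, at an equilibrium
every $s_i>0$, so at least two bids are positive. For $x\ge0$ and small $t>0$,
the supply $q_i+t(x-q_i)$ lies in $[0,d)$. Then \eqref{eq:gain} and convexity give
$p(x-q_i)-[C_i(x)-C_i(q_i)]\le t(x-q_i)^2/(2s_i)$. Let $t\to0$.
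\end{proof}

\section{Comparison and Evaluation}

\subsection{The Original Proof}

The argument of \cite{LWY} works with the bid, in which the profit need not be
concave. It therefore computes the derivative of the profit, factors it, and
follows its sign in two cases, according to whether the best bid is zero or
positive. It then merges the cases into a variational inequality, passes from
bids to supplies, and appeals to both necessity and sufficiency of the KKT
conditions.

Here \eqref{eq:square} takes the place of the derivative and its sign analysis.
No best response is determined, and idle and producing firms satisfy the same
inequalities. The efficiency part compares costs directly, with no multiplier.
The existence part must name a price, and gets it from the one-variable fact
\eqref{eq:support}, proved in Section~2. No outside theorem is invoked.

\subsection{Scalar VCG Mechanisms}

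The mechanism can be viewed as a supply-side relative of those in \cite{YH,JT}.
Read a bid $b_j>0$ as declaring the cost $q_j^2/(2b_j)$. The declared costs of
the rivals of firm $i$ then add up to $s_ip^2/2=(d-q_i)^2/(2s_i)$, so
\eqref{eq:square} is a payment of VCG type. Up to a term that the firm cannot
affect, it is also the area under its residual demand curve, as in \cite{LM}.

One could therefore transplant the approach of \cite{YH,JT} to this market. After
the same calculation \eqref{eq:square}, one would show that market clearing
minimizes declared cost. One would then match the optimality conditions of three
kinds of program: with all costs declared, with one cost true and the others
declared, and with all costs true. Identity \eqref{eq:gain} makes the auxiliary
programs and their optimality conditions unnecessary.

\section{Case Study}

We illustrate \eqref{eq:gain} on costs that \cite{LWY} does not cover. Take two
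firms, $d=2$, and $C_1(x)=C_2(x)=\max\{x,\,3x-2\}$. Every dispatch costs at least
$2$, with equality only at $(1,1)$. By Theorem~\ref{thm:main}, an equilibrium
with price $p$ must have $b_1=b_2=1/p$. At these bids,
\[
  G_i(1+h)=
  \begin{cases}
    (p-1)h-ph^2/2\ , & -1\le h\le0\ ,\\
    (p-3)h-ph^2/2\ , & \phantom{-}0\le h<1\ .
  \end{cases}
\]
This is nonpositive for all $h\in[-1,1)$ exactly when $1\le p\le3$. The kink thus
produces an interval of equilibrium prices, all with the efficient dispatch.

\section{Conclusion}

We have reproved the theorem of Lin, Wang and You from one identity for the gain
of a deviating firm. For convex, strictly increasing costs, smooth or not, every
pure Nash equilibrium under their mechanism is efficient, and one exists exactly
when some efficient dispatch uses at least two firms. Elastic demand and
transmission constraints, which \cite{LWY} lists as future work, are not treated
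here.

\end{document}
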